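# Sharp bounds for the one-dimensional mean-partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the one-dimensional mean-partition problem, $n$ distinct real numbers are split into $p$ nonempty parts so as to maximize a function $g$ of the part means. Suppose the part sizes are subject to lower and upper bounds. For nondecreasing Schur convex $g$, we construct a list of at most $\binom{p-1}{\lfloor (p-1)/2\rfloor}$ partitions that contains an optimal one; the earlier bound was $2^{p-1}$. For quasi-convex $g$, we construct such a list of length at most $p!\,((p-1)(n-p)+1)$; the earlier list could have length of order $n^{p-1}$. Both bounds are best possible in the worst case, for lists that do not depend on $g$. Under arbitrary constraints on the part sizes, with $p\ge3$ fixed, the largest possible number of vertices of a mean-partition polytope is $\Theta(n^{p-2})$.

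**Keywords** Partition problems · Means · Majorization · Sperner theory

## 1 Introduction

Let $\theta_1<\dots<\theta_n$ be real numbers, let $2\le p\le n$, and write $[p]=\{1,\dots,p\}$. By a *partition* we mean a sequence $\pi=(\pi_1,\dots,\pi_p)$ of disjoint nonempty sets covering $\{1,\dots,n\}$. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$, and its *mean vector* $\bar\theta^\pi\in\mathbb R^p$ has coordinates

$$\bar\theta^\pi_i=\frac1{|\pi_i|}\sum_{j\in\pi_i}\theta_j .$$

Given a nonempty set $\Delta$ of shapes and a function $g:\mathbb R^p\to\mathbb R$, the *mean-partition problem* asks for a partition with shape in $\Delta$ that maximizes $g(\bar\theta^\pi)$. The convex hull of the feasible mean vectors is the *mean-partition polytope* $\bar P^\Delta$. The problem is *single-shape* if $|\Delta|=1$. It is *bounded-shape* if, for some integers $1\le L_i\le U_i$,

$$\Delta=\Big\{s\in\mathbb Z^p:\ L_i\le s_i\le U_i\ \text{ for all } i,\ \ \sum_i s_i=n\Big\}.\tag{1.1}$$

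Let $T_k(x)$ be the sum of the $k$ largest coordinates of $x\in\mathbb R^p$, with $T_0(x)=0$. The vector $x$ *majorizes* $y$ if $T_k(x)\ge T_k(y)$ for all $k$, with equality for $k=p$. A function is *Schur convex* if it is nondecreasing with respect to majorization. Two shapes have the same *type* if one is a permutation of the other. A shape $s\in\Delta$ is *nonmajorized* if every shape in $\Delta$ that majorizes it has the type of $s$.

Problems of this kind go back to Anily and Federgruen [1]. Chang, Hwang and Rothblum [3, Theorem 4.3] proved that a single-shape problem with nondecreasing Schur convex $g$ is solved by a *reverse size-consecutive* partition: its parts are intervals, and larger parts receive smaller numbers. For bounded-shape problems they obtained a list of $2^{p-1}$ such partitions containing an optimal one [3, Proposition 4.4]. This rests on the study of nonmajorized shapes by Chang, Chen, Guo, Hwang and Rothblum [2]. For quasi-convex $g$, the list in [3, Theorem 4.5 and the preceding paragraph] has $p!\,|\Delta|$ members, which can be as many as $p!\binom{n-1}{p-1}$. We know of no later improvement of either bound. This paper replaces both by sharp ones.

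Our main result, Theorem 5.3, is that for bounded-shape problems with nondecreasing Schur convex $g$ the optimal worst-case length of a list independent of $g$ is exactly

$$\omega_p=\binom{p-1}{\lfloor (p-1)/2\rfloor}.$$

The essential step, in Sect. 4, is to show that a set (1.1) has at most $\omega_p$ nonmajorized types. To our recollection this value was conjectured in [2], with examples attaining it. In that section we therefore claim novelty only for the upper bound.

Section 2 contains a comparison principle for partitions into intervals. In Sect. 3 we use it to exhibit at most $p!\,((p-1)(n-p)+1)$ partitions that account for all vertices of a bounded-shape mean-partition polytope. For every choice of the bounds, and suitable $\theta$, none of them can be omitted. For arbitrary $\Delta$ and fixed $p\ge 3$, we show that the maximum number of vertices is $\Theta(n^{p-2})$.

Section 5 draws the conclusions for optimization. It also gives a sharp counterpart of [3, Theorem 4.3] for symmetric quasi-convex functions that need not be monotone.

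## 2 Reduction of mean-partition problems to comparisons of cuts

For integers $0\le a<b\le n$, let $m(a,b)$ be the mean of $\theta_{a+1},\dots,\theta_b$. It is strictly increasing in each argument.

Given a shape $s$ and a permutation $\sigma$ of $[p]$, define the *cuts* $S_0=0$ and $S_k=s_{\sigma_1}+\dots+s_{\sigma_k}$. The *consecutive* partition $\pi(\sigma,s)$ gives part $\sigma_k$ the elements $S_{k-1}+1,\dots,S_k$, so that part has mean $m(S_{k-1},S_k)$. Choosing $\sigma$ with $s_{\sigma_1}\ge\dots\ge s_{\sigma_p}$, with ties broken by index, gives the reverse size-consecutive partition $\rho(s)$. Its cuts are the numbers $T_k(s)$.

Part (a) of the next lemma is the familiar solution of linear single-shape problems; compare [5, 6].

**Lemma 2.1** *Let $c\in\mathbb R^p$ have exactly $h$ negative coordinates, let $s$ be a shape, and let $\sigma$ list the indices in nondecreasing order of $c_i/s_i$.*

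*(a) The partition $\pi(\sigma,s)$ maximizes $c\cdot\bar\theta^\pi$ among partitions of shape $s$. It is the only maximizer if the ratios $c_i/s_i$ are distinct.*

*(b) Let $s'$ be a shape whose cuts with respect to $\sigma$ satisfy*

$$S'_k\le S_k\ \text{ for } k\le h,\qquad S'_k\ge S_k\ \text{ for } k\ge h.\tag{2.1}$$

*Then $c\cdot\bar\theta^{\pi(\sigma,s')}\ge c\cdot\bar\theta^{\pi(\sigma,s)}$. The inequality is strict if $s'\ne s$ and $c$ has no zero coordinate.*

*Proof* In $c\cdot\bar\theta^\pi$, each number assigned to part $i$ has coefficient $c_i/s_i$. Thus (a) is the rearrangement inequality.

The negative coordinates of $c$ are those indexed by $\sigma_1,\dots,\sigma_h$. Under (2.1) the means of these parts do not increase, and the other means do not decrease. If some cut changes, then some mean changes. This proves (b). □

**Corollary 2.2** *For each vertex $v$ of $\bar P^\Delta$ there are $s\in\Delta$, a permutation $\sigma$ and $h\in\{0,\dots,p\}$ such that $v=\bar\theta^{\pi(\sigma,s)}$ and no $s'\in\Delta\setminus\{s\}$ satisfies (2.1).*

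*Proof* The vectors $c$ whose unique maximizer on $\bar P^\Delta$ is $v$ form a nonempty open set. Choose one with no zero coordinate, and apply Lemma 2.1 to the shape of a feasible partition with mean vector $v$. □

Two elementary facts will be used in the proofs of sharpness.

- Among the subsets with at least $k$ elements of a set of distinct numbers, the mean is minimized only by the $k$ smallest numbers and maximized only by the $k$ largest.
- Suppose we successively maximize several linear functions of $\bar\theta^\pi$, each time retaining only the maximizers, and a single partition survives. Then that partition is the unique maximizer of one linear function, namely a combination of the given ones with rapidly decreasing positive weights.

## 3 Vertices of mean-partition polytopes

Let $\Delta$ be given by (1.1), and put $R=n-\sum_iL_i$. Replacing $U_i$ by $\min\{U_i,L_i+R\}$ does not change $\Delta$, so we assume $U_i-L_i\le R$. Then

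$$K:=\sum_iU_i-n\ \le\ (p-1)R\ \le\ (p-1)(n-p).\tag{3.1}$$

Both inequalities are equalities when $\Delta$ consists of all shapes.

For a permutation $\sigma$, put

$$\Lambda_k=\sum_{j\le k}L_{\sigma_j},\qquad D_k=\sum_{j\le k}(U_{\sigma_j}-L_{\sigma_j}).$$

The blocks $[D_{k-1},D_k]$ tile $[0,R+K]$. For $t\in\{0,\dots,K\}$, define a shape $s\in\Delta$ by

$$s_{\sigma_k}=L_{\sigma_k}+\operatorname{length}\big([D_{k-1},D_k]\cap[t,t+R]\big).$$

We call $\pi(\sigma,s)$ the *window partition* with order $\sigma$ and *offset* $t$. Its cuts are

$$\Lambda_k+\min\{R,\max\{0,D_k-t\}\}.\tag{3.2}$$

There are exactly $p!\,(K+1)$ window partitions. Indeed, different orders give different partitions, and for a fixed order the cuts are nonincreasing in $t$. Passing from $t$ to $t+1$ transfers one unit from the block containing $[t,t+1]$ to the block containing $[t+R,t+R+1]$. These blocks differ, because no block is longer than $R$. So the shape changes at every step.

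**Lemma 3.1** *Let $\Delta$ be given by (1.1). For every $s\in\Delta$, every $\sigma$ and every $h\in\{0,\dots,p\}$, some window partition $\pi(\sigma,s')$ satisfies (2.1). If $h=0$, its offset can be taken to be $0$.*

*Proof* The numbers $X_k=S_k-\Lambda_k$ lie in $[0,R]$, and $D_k-X_k$ increases weakly from $0$ to $K$. Take $t=D_h-X_h$. Then $D_k-t\le X_k$ for $k\le h$, and $D_k-t\ge X_k$ for $k\ge h$. Now use (3.2). □

For lower bounds we use the numbers

$$\theta_j=\Phi(j)-\Phi(j-1),\qquad \Phi(x)=x^2-\varepsilon x^4,\tag{3.3}$$

where $\varepsilon>0$ is sufficiently small in terms of $n$. These numbers are increasing, and

$$m(a,b)=a+b-\varepsilon\,(a^3+a^2b+ab^2+b^3).\tag{3.4}$$

We use (3.4) also for real $a,b\in[0,n]$. The constants in $O(\varepsilon)$ terms depend only on $n$.

**Theorem 3.2** *Let $\Delta$ be given by (1.1).*

*(a) Every vertex of $\bar P^\Delta$ is the mean vector of a window partition. Hence $\bar P^\Delta$ has at most $p!\,(K+1)$ vertices.*

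*(b) For the numbers (3.3), every window partition is the unique feasible maximizer of some linear function of $\bar\theta^\pi$. Hence $\bar P^\Delta$ then has exactly $p!\,(K+1)$ vertices.*

*Proof* Part (a) follows from Corollary 2.2 and Lemma 3.1.

For (b), let $\pi$ be a window partition with shape $s$, and relabel the parts so that its order is the identity. There are $i<j$ such that

$$s_k=L_k\ \text{ for } k<i \text{ and for } k>j,\qquad s_k=U_k\ \text{ for } i<k<j.$$

If at least two parts exceed their lower bounds, take the first and last of them. Otherwise take an adjacent pair containing the exceptional part, if there is one.

Write $x$ for the mean vector of a feasible partition. Successively minimize $x_1,\dots,x_{i-1}$, and then maximize $x_p,\dots,x_{j+1}$. The survivors are exactly the feasible partitions that agree with $\pi$ on these parts. They distribute the elements $u+1,\dots,v$ among parts $i,\dots,j$, where $u=S_{i-1}$ and $v=S_j$.

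Put $e=s_i+s_j\le v-u$ and

$$\psi(z)=m(v-e+z,\,v)-\lambda\, m(u,\,u+z),\qquad 0\le z\le e,$$

where $\lambda$ is chosen so that $\psi'(s_i)=0$. By (3.4), $\lambda=1+O(\varepsilon)>0$ and

$$\psi''(z)=-\varepsilon\,\big(8(v-u)-6e+O(\varepsilon)\big)<0 .$$

Thus $s_i$ is the unique maximizer of $\psi$.

Every survivor $\pi'$ has $|\pi'_i|+|\pi'_j|\ge e$, by the upper bounds on the intermediate parts. Let $z=\min\{|\pi'_i|,e-1\}$. Then $|\pi'_i|\ge z\ge1$ and $|\pi'_j|\ge e-z\ge1$, so the mean vector of $\pi'$ satisfies

$$x_j-\lambda x_i\le\psi(z)\le\psi(s_i).$$

Equality holds throughout exactly when $\pi'_i=\pi_i$ and $\pi'_j=\pi_j$. Maximizing $x_j-\lambda x_i$ therefore fixes these two parts, and forces every intermediate part $k$ to have size $U_k$. After minimizing $x_{i+1},\dots,x_{j-1}$ in turn, only $\pi$ is left. □

For $p\ge4$, the linear dependence on $n$ does not extend to arbitrary sets of shapes. The next theorem gives the correct order for these.

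**Theorem 3.3** *Let $p\ge3$. For every $\Delta$, the polytope $\bar P^\Delta$ has at most $2\,p!\binom{n-2}{p-2}$ vertices. For fixed $p$ and all large $n$, there are $\Delta$ and $\theta$ for which it has $\Omega(n^{p-2})$ vertices.*

*Proof* Take a vertex, with $s,\sigma,h$ as in Corollary 2.2. If $h\ge2$, then $S_1$ is the least first cut among shapes in $\Delta$ with the same $S_2,\dots,S_{p-1}$. If $h\le1$, then $h<p-1$, and $S_{p-1}$ is the greatest last cut among shapes in $\Delta$ with the same $S_1,\dots,S_{p-2}$. Each case accounts for at most $p!\binom{n-2}{p-2}$ vertices.

For the lower bound use (3.3), and take cuts with respect to the identity order. There are $\Omega(n^{p-1})$ shapes with $s_1>\dots>s_p$, and $S_1+\dots+S_{p-1}$ takes fewer than $pn$ values. Let $\Delta$ consist of $\Omega(n^{p-2})$ of these shapes on which that sum is constant.

Fix $s^*\in\Delta$, with cuts $S^*$, and consider

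$$\Psi(S_1,\dots,S_{p-1})=\sum_{k=1}^p c_k\,m(S_{k-1},S_k).$$

Set $c_1=1$. For $k=1,\dots,p-1$ in turn, choose $c_{k+1}$ so that $\partial\Psi/\partial S_k=2$ at $S^*$. By (3.4), every $c_k$ is $1+O(\varepsilon)$. The Hessian of $m$ is

$$-\varepsilon\begin{pmatrix}6a+2b&2a+2b\\2a+2b&2a+6b\end{pmatrix},$$

which is negative definite for $0\le a<b$. So $\Psi$ is strictly concave on the region $0<S_1<\dots<S_{p-1}<n$. The cuts $S$ of any other shape in $\Delta$ therefore satisfy

$$\Psi(S)<\Psi(S^*)+2\sum_k(S_k-S^*_k)=\Psi(S^*).$$

For every $s\in\Delta$ the ratios $c_k/s_k$ are strictly increasing in $k$, since $\varepsilon$ is small. By Lemma 2.1(a), $\pi(\mathrm{id},s^*)$ is the unique feasible maximizer of $c\cdot\bar\theta^\pi$. Hence $\bar P^\Delta$ has at least $|\Delta|$ vertices. □

## 4 Nonmajorized shapes of bounded-shape problems

Throughout this section $\Delta$ is given by (1.1). We describe a family of points containing all majorization-maximal ones, count the family by a telescoping sum, and bound the count using Sperner theory.

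We first remove ties. Put $\delta=1/(2(p+1)^2)$ and

$$l_i=L_i-i\delta,\qquad u_i=U_i+i\delta,\qquad w_i=u_i-l_i,\qquad \nu=n+\delta/2.$$

The $2p$ endpoints $l_i,u_i$ are distinct integer multiples of $\delta$, whereas $\nu$ is not a multiple of $\delta$. Also $\sum_i l_i<\nu<\sum_i u_i$. We call $w_i$ the *width* of $i$ and write $w(A)=\sum_{i\in A}w_i$. Let

$$Q=\Big\{x\in\mathbb R^p:\ l_i\le x_i\le u_i\ \text{ for all } i,\ \ \sum_ix_i=\nu\Big\}.$$

A point of $Q$ is *maximal* if every point of $Q$ that majorizes it is a permutation of it. Every $x\in Q$ is majorized by a maximal point: maximize the sum of squares over the compact set of points of $Q$ that majorize $x$.

Relative to an index $f$, each other index falls into exactly one of four classes:

$$\begin{aligned}
\mathrm{Ab}(f)&=\{i: l_i>l_f,\ u_i>u_f\}, &\qquad \mathrm{Be}(f)&=\{i: l_i<l_f,\ u_i<u_f\},\\
\mathrm{In}(f)&=\{i: l_i>l_f,\ u_i<u_f\}, &\qquad \mathrm{Out}(f)&=\{i: l_i<l_f,\ u_i>u_f\}.
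\end{aligned}$$

We say that $i$ is *above* $f$ if $i\in\mathrm{Ab}(f)$. A subset $E$ of a set $X\subseteq[p]$ is an *upper* subset of $X$ if it contains every member of $X$ that is above a member of $E$.

Let $[\alpha_1,\beta_1],\dots,[\alpha_r,\beta_r]$, from left to right, be the connected components of $\bigcup_{i\in \mathrm{In}(f)}[l_i,u_i]$. Here $r=r(f)$ may be zero. The components divide $\mathrm{In}(f)$ into sets $C_1,\dots,C_r$, the *clusters* of $f$. Put $\beta_0=l_f$ and $\alpha_{r+1}=u_f$.

For an upper subset $E$ of $\mathrm{Out}(f)$ and $k\in\{0,\dots,r\}$, define a vector $x=x(f,E,k)$ as follows. Set

$$x_i=u_i\quad\text{for } i\in E\cup\mathrm{Ab}(f)\cup C_{k+1}\cup\dots\cup C_r,$$

and set $x_i=l_i$ for all other $i\ne f$. Let $y_k=y_k(f,E)$ be the sum of these $p-1$ coordinates, and set $x_f=\nu-y_k$. The triple $(f,E,k)$ is *admissible* if $\beta_k<x_f<\alpha_{k+1}$. In that case $x\in Q$.

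**Lemma 4.1** *Every maximal point of $Q$ equals $x(f,E,k)$ for some admissible triple.*

*Proof* Let $x$ be maximal. For $i\neq j$,

$$x_i<u_i\ \text{ and }\ x_j>l_j\quad\Longrightarrow\quad x_i<x_j.\tag{4.1}$$

Otherwise, moving a small amount from $x_j$ to $x_i$ would give a point of $Q$ that majorizes $x$ and has a larger sum of squares.

By (4.1), at most one coordinate of a maximal point lies in the interior of its interval. As $\nu$ is not a multiple of $\delta$, there is exactly one, say $x_f=t$. Moreover $t$ is not a multiple of $\delta$, so it differs from all endpoints. Note also that a permutation of $x$ lying in $Q$ is again maximal.

Suppose $x_i=u_i$. Then $t<u_i$ by (4.1). If both $l_i<t$ and $u_i<u_f$, exchanging $x_i$ and $x_f$ gives a maximal point with two interior coordinates, which is impossible. Together with the symmetric argument, this shows

$$\begin{aligned}
x_i=u_i&\ \Longrightarrow\ l_i>t\ \text{ or }\ u_i>u_f,\\
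x_i=l_i&\ \Longrightarrow\ u_i<t\ \text{ or }\ l_i<l_f .
\end{aligned}$$

Hence $x_i=u_i$ on $\mathrm{Ab}(f)$ and $x_i=l_i$ on $\mathrm{Be}(f)$. For $i\in\mathrm{In}(f)$, either $x_i=u_i$ and $l_i>t$, or $x_i=l_i$ and $u_i<t$. So $t$ lies in some gap $(\beta_k,\alpha_{k+1})$, and the coordinates in $\mathrm{In}(f)$ have the required values.

It remains to check that $E=\{i\in\mathrm{Out}(f):x_i=u_i\}$ is an upper subset of $\mathrm{Out}(f)$. If $j\in\mathrm{Out}(f)\setminus E$ were above $i\in E$, then $l_i<l_j<u_i<u_j$. Exchanging $x_i=u_i$ and $x_j=l_j$ would make both coordinates interior, which is again impossible. □

For $1\le k\le r(f)$, let $\mathcal E(f,k)$ be the family of upper subsets $E$ of $\mathrm{Out}(f)$ such that

$$y_k(f,E)+\beta_k<\nu<y_{k-1}(f,E)+\alpha_k.\tag{4.2}$$

**Lemma 4.2** *The number of admissible triples is*

$$1+\sum_{f=1}^p\sum_{k=1}^{r(f)}|\mathcal E(f,k)|.$$

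*Proof* Let $H(z)=1$ for $z<\nu$ and $H(z)=0$ otherwise. All arguments of $H$ below are multiples of $\delta$, so none equals $\nu$. The indicator that $(f,E,k)$ is admissible is $H(y_k+\beta_k)-H(y_k+\alpha_{k+1})$. Summing over $k=0,\dots,r$ gives

$$H(y_0+l_f)-H(y_r+u_f)+\sum_{k=1}^r\big[H(y_k+\beta_k)-H(y_{k-1}+\alpha_k)\big].\tag{4.3}$$

The intervals indexed by $C_k$ cover $[\alpha_k,\beta_k]$, so

$$(y_{k-1}+\alpha_k)-(y_k+\beta_k)=w(C_k)-(\beta_k-\alpha_k)\ge0.\tag{4.4}$$

Thus the $k$th bracket in (4.3) is the indicator of (4.2). We must show that the first two terms of (4.3), summed over all pairs $(f,E)$, contribute $1$.

For $A\subseteq[p]$ put $v(A)=\sum_il_i+w(A)$. Then $y_0+l_f=v(A)$ and $y_r+u_f=v(A')$, where

$$A=E\cup\mathrm{Ab}(f)\cup\mathrm{In}(f)=E\cup\{i:l_i>l_f\},\qquad A'=E\cup\mathrm{Ab}(f)\cup\{f\}.$$

*The map $(f,E)\mapsto A$ is a bijection onto the upper subsets of $[p]$ other than $[p]$.* To see that $A$ is upper, let $j$ be above $i\in A$. If $l_j>l_f$, then $j\in A$. Otherwise $l_i<l_j\le l_f$, so $i\in E$ and $u_j>u_i>u_f$. Then $j\in\mathrm{Out}(f)$, and hence $j\in E$. Conversely, given an upper set $A\ne[p]$, the index $f$ must be the index outside $A$ with the largest lower endpoint, and $E$ must be $A\cap\mathrm{Out}(f)$. This pair does map to $A$, because an upper set that misses $f$ is disjoint from $\mathrm{Be}(f)$.

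*The map $(f,E)\mapsto A'$ is a bijection onto the nonempty upper subsets of $[p]$.* If $j$ is above $i\in A'$, then $u_j>u_f$, so $j\in\mathrm{Ab}(f)$ or $j\in\mathrm{Out}(f)$. In the second case $l_i<l_j<l_f$, so $i\in E$ and hence $j\in E$. Thus $A'$ is upper. Conversely, given a nonempty upper set $A'$, the index $f$ must be its member with the smallest upper endpoint, and $E$ must be $A'\cap\mathrm{Out}(f)$. This pair does map to $A'$, because an upper set that contains $f$ contains $\mathrm{Ab}(f)$.

The sum of $H(v(A))-H(v(A'))$ over all pairs $(f,E)$ therefore collapses to $H(v(\emptyset))-H(v([p]))=1$. □

Let $B(a,k)$ be the sum of the $k$ largest binomial coefficients $\binom aj$, $j\in\mathbb Z$. Thus $B(a,0)=0$, and $B(a,k)=2^a$ for $k>a$. We use the following theorem of Erdős [4].

**Proposition 4.3** *A family of subsets of an $a$-element set that contains no chain of $k+1$ distinct sets has at most $B(a,k)$ members.* □

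The function $B$ is nondecreasing in both arguments and concave in $k$. The coefficients summed in $B(a,k)$ can be taken to be consecutive, starting at $j=\lfloor(a+1-k)/2\rfloor$. Pascal's rule then gives

$$B(a+1,k)=B(a,k+1)+B(a,k-1)\qquad(a\ge0,\ k\ge1).\tag{4.5}$$

This recurrence is familiar from Kleitman's work on the Littlewood–Offord problem [7]. The chain argument that opens the next proof is Erdős's argument for that problem [4].

**Lemma 4.4** *There are at most $\omega_p$ admissible triples.*

*Proof* We have $y_k(f,E)=y_k(f,\emptyset)+w(E)$. By (4.2) and (4.4), the numbers $w(E)$ for $E\in\mathcal E(f,k)$ lie in an open interval of length

$$w(C_k)-(\beta_k-\alpha_k)\le(|C_k|-1)(\beta_k-\alpha_k)\le(|C_k|-1)\,w_f.$$

Every member of $\mathrm{Out}(f)$ has width greater than $w_f$. So $\mathcal E(f,k)$ contains no chain of $|C_k|$ distinct sets, and Proposition 4.3 gives

$$|\mathcal E(f,k)|\le B\big(|\mathrm{Out}(f)|,\ |C_k|-1\big).\tag{4.6}$$

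In particular, only clusters with at least two members contribute to the sum in Lemma 4.2. Call these clusters *large*.

Let $\mu$ be the greatest number of large clusters of any one index. If $\mu=0$, there is exactly one admissible triple. Otherwise choose an index with $\mu$ large clusters, and take two members of smallest width from each of these clusters. Let $Z$ be the resulting set. It has $2\mu\le p-1$ members.

If $i\in Z$, every member of $\mathrm{In}(i)$ lies in the cluster from which $i$ was taken and is strictly narrower than $i$. Hence $\mathrm{In}(i)\subseteq Z$ and $|\mathrm{In}(i)|\le1$. So no index in $Z$ has a large cluster.

List the members of $Z$ first, and then the other indices in nondecreasing order of width. Let $f\notin Z$ have $j$ predecessors, so that $2\mu\le j\le p-1$. Every member of $\mathrm{In}(f)$ precedes $f$, so each cluster of $f$ has at most $j$ members. Every $i\in\mathrm{Out}(f)$ is wider than $f$, and $i\notin Z$ because $f\in\mathrm{In}(i)$. So $i$ follows $f$, and $|\mathrm{Out}(f)|\le p-1-j$. By Lemma 4.2 and (4.6), the number of admissible triples is at most

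$$1+\mu\sum_{j=2\mu}^{p-1}B(p-1-j,\,j-1).\tag{4.7}$$

Put $b_j=B(p-j,j)$, so that $b_1=\omega_p$ and $b_p=1$. By (4.5),

$$B(p-1-j,\,j-1)=b_j-b_{j+1}.$$

Therefore (4.7) equals $1+\mu(b_{2\mu}-1)$, which is at most $\mu b_{2\mu}$.

Concavity in the second argument gives $B(p-1-j,j-1)\ge\frac{j-1}{j+1}\,b_{j+1}$. Hence $b_j\ge\frac{2j}{j+1}\,b_{j+1}$, and by induction $b_j\le j\,2^{1-j}\,b_1$. Since $\mu\le2^{\mu-1}$,

$$\mu\, b_{2\mu}\le\Big(\frac{\mu}{2^{\mu-1}}\Big)^2b_1\le\omega_p.\qquad\square$$

**Theorem 4.5** *For every nonempty set $\Delta$ of the form (1.1), one can compute a list of at most $\omega_p$ shapes in $\Delta$ such that every shape in $\Delta$ is majorized by a listed one. The computation takes $O(p^22^p)$ arithmetic operations and comparisons. In particular, $\Delta$ has at most $\omega_p$ nonmajorized types.*

*Proof* For each admissible triple, round $x=x(f,E,k)$ to an integer vector $\hat x$. For $i\ne f$, replace $l_i$ by $L_i$ and $u_i$ by $U_i$, and then choose $\hat x_f$ to make the sum $n$. We have

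$$\|x-\hat x\|_1\le\big(p(p+1)+\tfrac12\big)\delta<\tfrac12 .$$

As $p\delta<\frac12$, the integer $\hat x_f$ lies in $[L_f,U_f]$. Thus $\hat x\in\Delta$. By Lemma 4.4 there are at most $\omega_p$ such shapes.

Let $s\in\Delta$. Adding $\delta/2$ to $s_1$ gives a point of $Q$. By Lemma 4.1, this point is majorized by $x=x(f,E,k)$ for some admissible triple. Hence $T_j(\hat x)>T_j(x)-\frac12\ge T_j(s)-\frac12$ for all $j$. By integrality, $\hat x$ majorizes $s$.

Ordering the indices by width shows that $\sum_f2^{|\mathrm{Out}(f)|}<2^p$. For each $f$ and each $E\subseteq\mathrm{Out}(f)$, testing whether $E$ is upper and examining all $k$ takes $O(p^2)$ operations. □

The following example shows that the bound is attained for every $p$, with $n\le2p^3$.

**Example 4.1** Put $q=p-1$, $k=\lfloor q/2\rfloor$ and $M=p^2$. Let $a_i=M+i$ for $i\le q$, and let $a_p=M$. Take

$$L_i=2M-a_i,\qquad U_i=2M+a_i,\qquad n=2Mp+(2k-q)M.$$

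Subtract $2M$ from every coordinate, which does not affect majorization. For each $k$-subset $A$ of $[q]$, with complement $A^c$ in $[q]$, let $x^A$ have coordinates $a_i$ on $A$ and $-a_i$ on $A^c$, and let

$$x^A_p=\sum_{i\in A^c}i-\sum_{i\in A}i\ \in(-M,M).$$

Then $x^A$ is feasible.

Suppose a feasible $y$ majorizes $x^A$. Let $A'$ and $A''$ be disjoint sets indexing the $k$ largest and the $q-k$ smallest coordinates of $y$. Then

$$\sum_{A'}a_i\ge\sum_{A'}y_i\ge\sum_Aa_i,\qquad \sum_{A''}a_i\ge-\sum_{A''}y_i\ge\sum_{A^c}a_i.$$

Since $a_p$ is the unique smallest $a_i$, adding these inequalities forces $A'\cup A''=[q]$ and equality throughout. So $y=x^{A'}$.

If $A'\ne A$, let $j$ be the largest index on which they differ. If $j\in A$, the coordinates of $x^A$ that are at least $a_j$ have a greater sum than equally many largest coordinates of $y$. If $j\notin A$, the coordinates of $x^A$ that are at most $-a_j$ have a smaller sum than equally many smallest coordinates of $y$. Both cases contradict majorization. Hence $y=x^A$, and the $\omega_p$ vectors $x^A$ represent distinct nonmajorized types. □

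## 5 Mean-partition problems with Schur convex and quasi-convex objectives

Recall that if $g$ is nondecreasing and Schur convex, and $T_k(x)\ge T_k(y)$ for $k=1,\dots,p$, then $g(x)\ge g(y)$ [8, Chap. 3]. The next lemma therefore contains [3, Theorem 4.3]. It also supplies the comparison between different shapes that is used in [3, Proposition 4.4].

**Lemma 5.1** *If the shape $s$ majorizes the shape of $\pi$, then $T_k(\bar\theta^{\rho(s)})\ge T_k(\bar\theta^\pi)$ for $k=1,\dots,p$.*

*Proof* Let $s'$ be the shape of $\pi$. Apply Lemma 2.1(a) with $c$ the indicator vector of the $k$ parts of $\pi$ with the largest means. This gives

$$T_k(\bar\theta^\pi)\le\sum_{j=p-k+1}^p m(S'_{j-1},S'_j),$$

where the $S'_j$ are the cuts of $s'$ in some order. Now $S'_j\le T_j(s')\le T_j(s)$, and the numbers $T_j(s)$ are the cuts of $\rho(s)$. The monotonicity of $m$ finishes the proof. □

Conversely, no nonmajorized type can be discarded.

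**Lemma 5.2** *Let $\theta_j=-M^{n-j}$ with $M>np$. For every $\Delta$ and every nonmajorized $s\in\Delta$, there is a nondecreasing Schur convex $g$ for which the shape of every optimal partition has the type of $s$.*

*Proof* Put $z=\bar\theta^{\rho(s)}$ and

$$g(x)=\min_{1\le k\le p}\big(T_k(x)-T_k(z)\big).$$

This function is nondecreasing and Schur convex, and $g(z)=0$.

For any shape $t$, the $k$ highest parts of $\rho(t)$ hold the numbers $-1,-M,\dots,-M^{d(t)-1}$, where $d(t)=n-T_{p-k}(t)$. Hence

$$M^{d(t)-1}/n\ \le\ -T_k(\bar\theta^{\rho(t)})\ \le\ p\,M^{d(t)-1}.$$

If $t\in\Delta$ does not have the type of $s$, then it does not majorize $s$. So $d(t)\ge d(s)+1$ for some $k\in\{1,\dots,p-1\}$. As $M>np$, it follows that $T_k(\bar\theta^{\rho(t)})<T_k(z)$. By Lemma 5.1, every partition of shape $t$ has a negative objective value. □

We can now state the main result.

**Theorem 5.3** *For every bounded-shape mean-partition problem, one can construct a list of at most*

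$$\omega_p=\binom{p-1}{\lfloor (p-1)/2\rfloor}$$

*feasible reverse size-consecutive partitions that contains an optimal partition for every nondecreasing Schur convex $g$. The list depends only on $n$ and the bounds, and its shapes are computed with $O(p^22^p)$ arithmetic operations and comparisons.*

*For every $p\ge2$ there are $n\le 2p^3$, bounds, and numbers $\theta_1<\dots<\theta_n$ for which no shorter list of partitions, of any kind, contains an optimal partition for every such $g$.*

*Proof* Take the partitions $\rho(s)$, with $s$ ranging over the list of Theorem 4.5, and apply Lemma 5.1. The last assertion follows from Example 4.1 and Lemma 5.2. □

For quasi-convex objectives, Sect. 3 gives the following. Here $K$ is as in (3.1), computed after the upper bounds have been normalized.

**Theorem 5.4** *In a bounded-shape mean-partition problem, the*

$$p!\,(K+1)\le p!\,\big((p-1)(n-p)+1\big)$$

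*window partitions include an optimal partition for every quasi-convex $g$. For the numbers (3.3), none of them can be omitted, even if only linear $g$ are considered. If $g$ is quasi-convex and nondecreasing, the $p!$ window partitions of offset $0$ suffice.*

*Proof* A quasi-convex function attains its maximum over a polytope at a vertex. So the first two assertions follow from Theorem 3.2.

Let $G$ be the convex hull of the mean vectors of the window partitions of offset $0$, and let $x$ be a feasible mean vector. Lemmas 2.1 and 3.1, with $h=0$, give $c\cdot x\le\max_{y\in G}c\cdot y$ for every $c\ge0$. By the separation theorem, $x\in G-\mathbb R^p_{\ge0}$. So $x\le y$ for some $y\in G$. If $g$ is nondecreasing and quasi-convex, then $g(x)\le g(y)$, and $g(y)$ is at most the value of $g$ at some vertex of $G$. □

Finally we return to a single shape and drop monotonicity. We do so for symmetric quasi-convex functions, which form a subclass of the Schur convex functions [8, Chap. 3]. Call $\pi(\sigma,s)$ *unimodal* if the sequence $s_{\sigma_1},\dots,s_{\sigma_p}$ is first nondecreasing and then nonincreasing.

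**Theorem 5.5** *Every single-shape mean-partition problem with symmetric quasi-convex $g$ has a unimodal consecutive optimal partition. Up to relabelling parts of equal size, there are at most $2^{p-1}$ such partitions. If the part sizes are distinct, there are exactly $2^{p-1}$, and each is the unique optimum for some symmetric convex $g$.*

*Proof* Let $s$ be the prescribed shape, and let $\Delta$ consist of its permutations. By symmetry of $g$, it suffices to optimize over $\Delta$ and then relabel the parts.

Take an optimal vertex of $\bar P^\Delta$ and apply Corollary 2.2. Sort the first $h$ sizes in the order $\sigma$ increasingly, and the last $p-h$ decreasingly. The resulting shape lies in $\Delta$ and satisfies (2.1), so sorting changed nothing. The partition is therefore unimodal.

The unimodal arrangements are obtained by placing the sizes, from smallest to largest, each in the lowest or the highest vacant position. This gives the count.

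Now let the sizes be distinct, and let $\pi$ be a unimodal consecutive partition of shape $s$. Go through its parts in increasing order of size. Over the surviving partitions with shape in $\Delta$, minimize the mean of the current part if in $\pi$ it occupies the lowest vacant position, and maximize it otherwise. The current part of $\pi$ has the least size still available, so each step forces agreement with $\pi$ on that part.

Thus $\pi$ is the unique maximizer of some $c\cdot\bar\theta^\pi$ among partitions with shape in $\Delta$. Let $g(x)=\max_\tau\sum_ic_ix_{\tau(i)}$, where $\tau$ ranges over the permutations of $[p]$. This function is symmetric and convex. Every optimal partition of shape $s$ is a relabelling of $\pi$, and so equals $\pi$ because the sizes are distinct. □

We close with a small illustration of Theorem 3.2.

**Example 5.1** Let $n=4$ and $p=2$, and allow all shapes. Then $K=2$, and there are six window partitions. For $\theta=(1,2,3,4)$ the polytope has only four vertices [3, Example 4.1]. For $\theta=(0,1,3,4)$, the window partitions have mean vectors $(0,\frac83)$, $(\frac12,\frac72)$, $(\frac43,4)$ and their mirror images. The first three are the unique maximizers of $-x_1$, $x_2-x_1$ and $x_2$, respectively. By symmetry, all six are vertices. □
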